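# The Price of Non-Stationarity for Rustichini's Regret with Infinitely Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring, Rustichini's regret compares the learner with the best loss that can be guaranteed against every outcome distribution having the right signal frequencies. Lattimore (2022) proved that a stationary adversary already attains the minimax regret exponent when there are finitely many outcomes. He proved the same for the standard regret with arbitrary outcomes. We settle the remaining case, Rustichini's regret with arbitrary outcomes, and the answer is negative. There is a game with eight actions and deterministic signals whose minimax regret is $O(\log^2 n)$ against stationary adversaries and $\Omega(n^{1/6})$ against oblivious ones. We then determine how much can be lost. In every game with $k$ actions, the average regret attainable in $s$ stationary rounds is attainable, up to an additive $\eta$, in $\widetilde O(s^2)\,k^{O(1/\eta)}$ oblivious rounds. The square of $s$ and the factor $k^{\Theta(1/\eta)}$ are each necessary. In particular, among games with logarithmic stationary regret, the worst oblivious regret is $\Theta(n\log k/\log n)$ for $(\log n)^3\le k\le n$. The upper bounds do not depend on the numbers of outcomes or signals.

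## 1 Introduction

Partial monitoring asks how well a learner can act when it sees only an indirect signal about each outcome. Different outcome distributions may produce identical signals, so competing with the best action in hindsight can be impossible. Rustichini (1999) proposed a benchmark that accounts for this. It is the smallest loss that one mixed action can guarantee against all distributions that the signals fail to distinguish from the average outcome.

A useful principle in online learning says that independent, identically distributed outcomes are already as hard as arbitrary ones. Where it holds, an adversarial rate can be found by solving a statistical problem. Lattimore (2022) established the principle, at the level of exponents, for two large classes of games with finitely many actions. One uses the standard regret and allows any outcome set. The other uses Rustichini's regret and requires a finite outcome set. His theorem leaves open Rustichini's regret with infinitely many outcomes, which is the relevant case whenever outcomes include identifiers or real numbers.

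This case is different because the benchmark is no longer a minimum of finitely many linear functions. A stationary learner can then exploit two things that an online learner lacks. It sees the same outcome repeatedly, and can combine several partial views of it. It also knows that the future will resemble the past, so a good action for the past is enough even when no losses can be estimated. We show that each advantage has a cost when it is removed, and that the two costs together bound the whole gap.

The paper makes four contributions. **First**, we give a game in Lattimore's exact model whose stationary and oblivious exponents differ. **Second**, we prove a transfer theorem from stationary to oblivious adversaries that holds in every game. **Third**, we show that the transfer must square the horizon, even with two actions. **Fourth**, we show that its additive loss of order $\log k/\log n$ is optimal up to a constant factor.

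## 2 Related Work

**Rustichini's regret**: For finite games, Rustichini (1999) proved that sublinear regret is possible. Lugosi, Mannor and Stoltz (2008) obtained regret $\widetilde O(n^{4/5})$ in general. They also obtained $O(\sqrt{n\log k})$ when signals are deterministic and independent of the action. Work on approachability (Mannor, Perchet and Stoltz, 2014) led to the optimal general rate $O(n^{2/3})$ of Kwon and Perchet (2017). The constants in the general bounds depend on the size and geometry of the game, so these bounds do not extend to infinite outcome sets.

**Stationary versus adversarial play**: Bartók et al. (2014) classified finite games under the standard regret, using stationary adversaries for the lower bounds. The closest work is Lattimore (2022). It identifies the minimax exponent with an information-ratio exponent in the two settings above, and its lower bounds are also stationary. Theorem 5.1 rules out any characterization with this property in the remaining setting. Our upper bound uses the reduction from minimax to Bayesian regret that Lattimore and Szepesvári (2019) developed for partial monitoring.

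**Collision statistics**: Testing by repeated observations goes back to Goldreich and Ron (2000). Garg, Pabbaraju, Shiragur and Valiant (2023) showed that its square-root advantage can disappear when each sample comes from a different distribution. Canonne, Jain, Kamath and Li (2022) showed how the advantage degrades when the tester must tolerate contamination. Our first two separations use these phenomena. The additional difficulty is that the stationary learner must succeed on every mixture of outcomes, with no promise on its input.

**Prediction across time scales**: Drucker (2013) and Qiao and Valiant (2019) predict a future average from a past window of random length. Multiscale averages and tree-shaped adversaries also appear in swap regret (Dagan et al., 2024; Peng and Rubinstein, 2024) and in calibration (Peng, 2025). A random window would lose a square root in our problem. We use harmonic weights instead, which turn the prediction error into a discrete Hilbert transform. A similar kernel determines the optimal margin of threshold functions (Forster et al., 2003).

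## 3 Problem Setup

A game has $k\ge2$ actions, an arbitrary outcome set $\mathcal Z$, and a loss $L:[k]\times\mathcal Z\to[0,1]$. Each action $a$ and outcome $z$ determine a finitely supported signal law $S(a,z)$ on an arbitrary set. Random signals are allowed, as in Rustichini (1999) and Lugosi et al. (2008). In Lattimore (2022), every $S(a,z)$ is a point mass, and we then call the signals *deterministic*.

Let $\Delta_k$ be the set of mixed actions and $\mathcal X$ the set of finitely supported distributions on $\mathcal Z$. We extend $L$ and $S$ linearly. The distance between mixed actions is $d(\pi,\pi')=\frac12\|\pi-\pi'\|_1$. Logarithms are natural, and $C,c$ denote positive universal constants.

The adversary fixes $x_1,\dots,x_n\in\mathcal X$ in advance. The learner knows the game and $n$. In round $t$, it chooses $\pi_t\in\Delta_k$ using its past observations and private randomness. Then $a_t\sim\pi_t$ and $z_t\sim x_t$ are drawn independently, and the learner observes a signal drawn from $S(a_t,z_t)$.

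## 4 Signal Fibers and Adversaries

**Fibers**: The fiber of $x$ is the set of distributions with the same signal laws,
$$
F(x)=\{y\in\mathcal X: S(a,y)=S(a,x)\text{ for every }a\}.
$$
The guaranteed loss of a mixed action and the benchmark are
$$
V(\pi,x)=\sup_{y\in F(x)}L(\pi,y),\qquad V_\star(x)=\min_{\pi\in\Delta_k}V(\pi,x).
$$
As a supremum of linear functions with coefficients in $[0,1]$, the map $V(\cdot,x)$ is convex and $1$-Lipschitz for $d$. A mixture of members of two fibers lies in the fiber of the corresponding mixture. Hence $V(\pi,\cdot)$ and $V_\star$ are concave.

**Regret**: Following Lattimore (2022), the regret is
$$
\mathbb E\sum_{t=1}^n V(\pi_t,x_t)-nV_\star\Big(\frac1n\sum_{t=1}^n x_t\Big). \tag{1}
$$
Its minimax value over all sequences is the *oblivious* regret $R_n^{\rm ob}$. Its minimax value over constant sequences is the *stationary* regret $R_n^{\rm st}$. Thus $0\le R_n^{\rm st}\le R_n^{\rm ob}\le n$.

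Another common convention replaces $V(\pi_t,x_t)$ in (1) by $L(\pi_t,x_t)$. We call this the *realized* regret, and it is never larger. We prove all upper bounds for (1) and all lower bounds for the realized regret. The transfer theorem uses only the realized regret of the stationary learner. Every result therefore holds under both conventions.

## 5 Stationary and Oblivious Regret

### 5.1 The exponents can differ

Consider the following game. An outcome is a tuple
$$
(Y_1,Y_0,I,\xi,\xi')\in\{0,1\}^2\times\{1,2,\dots\}\times\{\pm1\}^2 .
$$
An action consists of a guess $b\in\{\pm1\}$ and one of four views. The views reveal $Y_1$, $Y_0$, $(I,\xi)$ and $(I,\xi')$, respectively. The loss is
$$
1-I^{-1/3}\,\mathbf 1\{Y_1-Y_0=\xi\xi'=b\}. \tag{2}
$$

**Theorem 5.1 (Separation with deterministic signals).** *In this eight-action game, for all $n\ge2$,*
$$
R_n^{\rm st}\le C\log^2 n\qquad\text{and}\qquad R_n^{\rm ob}\ge n^{1/6}/60 .
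$$

The stationary learner has two ways to find the right guess. If $|\mathbb E[Y_1-Y_0]|$ is large, it estimates the sign of this mean. If it is small, the guess matters only when $\xi\xi'$ is almost constant, and the learner finds that constant by matching identifiers between the last two views. An oblivious adversary blocks both methods by keeping the mean small and never repeating an identifier.

### 5.2 A transfer theorem for every game

**Theorem 5.2 (Transfer).** *Fix any game with $k$ actions, an integer $s\ge1$, and $\eta\in(0,1]$. Let*
$$
r=\Big\lceil\min\big\{k^{13/\eta},\,(3/\eta)^{k+1}\big\}\Big\rceil .
$$
*Then*
$$
\frac{R_n^{\rm ob}}{n}\le\frac{R_s^{\rm st}}{s}+5\eta
\qquad\text{whenever}\qquad
n\ge Ck^4\eta^{-5}r^2\,s^2\log^2(rs). \tag{3}
$$

The theorem assumes no continuity of $V_\star$ and no way of estimating it. The first choice of $r$ gives the horizon $\widetilde O(s^2)k^{O(1/\eta)}$.

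The second choice shows that polynomial rates transfer when $k$ is fixed. If $R_n^{\rm st}=O(n^p)$ with $p<1$, taking $s=\lceil\eta^{-1/(1-p)}\rceil$ gives
$$
R_n^{\rm ob}=\widetilde O\big(n^{1-1/\nu}\big),\qquad \nu=\frac{2}{1-p}+2k+7. \tag{4}
$$

### 5.3 The horizon must be squared

**Theorem 5.3 (Quadratic lower bound).**

1. *For every integer $N\ge1$, there is a two-action game with $R_t^{\rm st}\le10\sqrt N$ for all $t$ and $R_N^{\rm ob}\ge N/4$.*
2. *For every $p\in[0,1)$, there is a two-action game with $R_n^{\rm st}\le10n^p$ and $R_n^{\rm ob}\ge\frac14n^{(1+p)/2}$ for all $n$.*

Take $s=\lceil100\sqrt N\rceil$ and $\eta=1/50$ in the first part. Then $R_s^{\rm st}/s+5\eta\le1/5$, while the oblivious average regret is still at least $1/4$ at a horizon of order $s^2$. So the power of $s$ in (3) cannot be reduced. The second part shows that the squaring can occur at all scales in a single game.

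### 5.4 The sharp dependence on the number of actions

**Theorem 5.4 (Sharp price of non-stationarity).**

1. *For every $k$-action game, every $n\ge2$, and every integer $1\le s\le n^{1/3}$,*
$$
\frac{R_n^{\rm ob}}{n}\le\frac{R_s^{\rm st}}{s}+C\,\frac{\log k}{\log n}.
$$
2. *For all sufficiently large $n$ and all $(\log n)^3\le k\le n$, there is a $k$-action game with $R_t^{\rm st}\le1+\log t$ for all $t$ and*
$$
\frac{R_n^{\rm ob}}{n}\ge c\,\frac{\log k}{\log n}.
$$

The two bounds match, so the factor $k^{\Theta(1/\eta)}$ in Theorem 5.2 cannot be avoided. With only polylogarithmically many actions, stationary regret can be logarithmic while oblivious regret is within a logarithmic factor of linear.

## 6 The Transfer Algorithm

Divide time into $r$ blocks, and let $y_j$ be the average of $x_t$ over block $j$. An *ideal table* consists of independent signals
$$
\sigma_{j,a,l,t}\sim S(a,y_j),\qquad j\in[r],\ a\in[k],\ l\in[M],\ t\in[s],
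$$
where
$$
\Gamma=\lceil ks/\eta\rceil,\qquad M=\big\lceil k\eta^{-2}\log(2r(\Gamma+1))\big\rceil .
$$
Write $H_j$ for the part of the table that belongs to the first $j$ blocks. A *block policy* $\psi$ maps each $H_{j-1}$ to a mixed action. Its risk is
$$
\mathcal R(\psi;y_1,\dots,y_r)=\mathbb E\,\frac1r\sum_{j=1}^rV\big(\psi_j(H_{j-1}),y_j\big)-V_\star\Big(\frac1r\sum_{j=1}^r y_j\Big). \tag{5}
$$

**Algorithm 1: Stationary-to-oblivious transfer**

*Input:* the game, the horizon $n$, and parameters $s,\eta$.

1. Fix a block policy $\psi$ whose risk is at most $R_s^{\rm st}/s+4\eta$ for all $y_1,\dots,y_r$.
2. Form $r$ blocks of length $m=\lfloor n/r\rfloor$.
3. In each block, draw $Q=ksM$ independent uniform positions, one for each table entry. If any position is drawn twice, play arbitrarily throughout.
4. At each drawn position, play the action of its table entry and record the signal.
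5. At all other positions in block $j$, play $\psi_j(H_{j-1})$. Play arbitrarily after the last block.

The main task is to show that the policy in Step 1 exists, and it suffices to do so against a prior. We simulate the stationary learner on mixtures of completed blocks. Helly's theorem then gives, after block $i$, one mixed action $u_i$ that is good in posterior expectation for each completed block.

Block $j$ is therefore well served by any fixed average of the future actions $u_j,u_{j+1},\dots$. The learner knows only the earlier ones. With harmonic weights, however, the past and future averages are within $O(\log k/\log r)$ of each other on average over $j$.

## 7 Discussion

The lower bounds isolate two distinct obstacles. Theorems 5.1 and 5.3 concern sampling. A stationary learner can obtain several views of one outcome, while an oblivious adversary can show each outcome once. Independent sampling can be simulated for about $\sqrt m$ draws from a block of length $m$, which accounts for the square in (3).

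Theorem 5.4 concerns order. In its game, each signal names an action that is optimal for all earlier outcomes but is of almost no use for the next one. Under independent sampling, the best action seen so far soon covers almost all of the probability mass. Under an adversarial order, every new outcome falls outside what that action is guaranteed to cover.

## 8 Limitations and Future Work

We do not determine the worst oblivious exponent for a fixed number of actions. Given stationary exponent $p$, it lies between $(1+p)/2$ and the exponent in (4). We also show only that the two factors in the transfer are necessary separately, and do not prove that their product is necessary.

The lower bounds in Theorems 5.3 and 5.4 use random signals, some of them very rare. Theorem 5.1 uses deterministic signals, but its gap is smaller. The block policy comes from a minimax argument, and we make no claim about computing it efficiently. Adversaries that react to the learner's actions are outside the scope of the upper bounds.

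## 9 Conclusion

For Rustichini's regret with infinitely many outcomes, stationary adversaries do not determine the minimax exponent. A stationary guarantee still yields an oblivious one in every game. The conversion squares the horizon and multiplies it by $k^{\Theta(1/\eta)}$, and neither cost can be removed.

## Appendix A: Supporting Results and Proofs

**Lemma A.1 (Past and future averages).** *Let $k,r\ge2$ and $u_0,\dots,u_r\in\Delta_k$. Put $h_j=\sum_{l=1}^j1/l$, with $h_0=0$. For $j\in[r]$, define the convex combinations*
$$
u_j^-=\frac1{h_r}\Big[\sum_{i=1}^{j-1}\frac{u_i}{j-i}+(h_r-h_{j-1})u_0\Big],\qquad
u_j^+=\frac1{h_r}\Big[\sum_{i=j+1}^{r}\frac{u_i}{i-j}+(h_r-h_{r-j})u_j\Big].
$$
*Then $\frac1r\sum_{j=1}^r d(u_j^-,u_j^+)\le13\log k/\log r$.*

*Proof.* Let $(\mathcal Hv)_j=\sum_{i\ne j}v_i/(j-i)$. For $1<\alpha\le2$ with conjugate exponent $\alpha'$, the norm of $\mathcal H$ on $\ell^\alpha(\mathbb Z)$ is $\pi\cot(\pi/(2\alpha'))$, where $\pi$ here denotes the usual constant (Bañuelos and Kwaśnicki, 2019). This norm is at most $2\alpha'$.

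Take $\alpha'=2+\log k$. For each action $a$, let $v^a_i=u_i(a)$ for $i\in[r]$ and $v^a_i=0$ otherwise. Put $\rho_a=\frac1r\sum_iv_i^a$. Since $0\le v_i^a\le1$,
$$
\frac1r\sum_{j=1}^r|(\mathcal Hv^a)_j|\le\Big(\frac1r\sum_{j=1}^r|(\mathcal Hv^a)_j|^\alpha\Big)^{1/\alpha}\le2\alpha'\rho_a^{1/\alpha}.
$$
The $\rho_a$ sum to one, so $\sum_a\rho_a^{1/\alpha}\le k^{1/\alpha'}\le e$.

Coordinate $a$ of $h_r(u_j^--u_j^+)$ equals
$$
(\mathcal Hv^a)_j+(h_r-h_{j-1})u_0(a)-(h_r-h_{r-j})u_j(a).
$$
Also $\sum_j(h_r-h_{j-1})=\sum_j(h_r-h_{r-j})=r$. Hence the average distance is at most $(e\alpha'+1)/h_r\le13\log k/\log r$. ∎

**Lemma A.2 (Isolating scenarios).** *Let $(Z_\omega)$ be disjoint sets of outcomes, called scenarios. Suppose each outcome has a loss vector and an action-independent signal law $S_0(z)$, and let $\kappa_\omega\in(0,1)$. There is a game containing these outcomes, with the same losses, that has the following properties.*

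1. *An outcome $z\in Z_\omega$ emits a signal from $S_0(z)$ and an independent tag. The tag is $\omega$ with probability $\kappa_\omega$ and blank otherwise.*
2. *If $x$ is supported on one $Z_\omega$, then $F(x)$ consists of the distributions $y$ on $Z_\omega$ with $S_0(y)=S_0(x)$.*
3. *For every other $x$, we have $V(\pi,x)=1$ for all $\pi$.*

*Proof.* Attach the tags. For each finitely supported distribution $x'$ on $\bigcup_\omega Z_\omega$ that charges at least two scenarios, add an outcome $z_{x'}$. It has loss $1$ for every action and the same tagged signal law as $x'$.

Every outcome outside $Z_\omega$ emits a nonblank tag other than $\omega$ with positive probability. This proves Part 2.

If $x$ is not supported on one scenario, replace each added outcome $z_{x'}$ in $x$ by the distribution $x'$. The result $\tilde x$ has the same signal law as $x$ and charges at least two scenarios. So the point mass at $z_{\tilde x}$ belongs to $F(x)$, which proves Part 3. ∎

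In such a game, stationary regret only has to be bounded for distributions supported on one scenario. Along $n$ outcomes from $Z_\omega$, all tags are blank except with probability at most $n\kappa_\omega$.

### A.1 Proof of Theorem 5.1

**Oblivious lower bound.** Let $\theta=1/(10\sqrt n)$. Before play, draw independent uniform signs $b^\star,\xi_1,\dots,\xi_n$. Under $x_t$, the last three coordinates are fixed at $(n+t,\xi_t,b^\star\xi_t)$. With probability $\theta$ we have $Y_1-Y_0=b^\star$. Otherwise $Y_1=Y_0$ is a fair bit.

Let $\bar x$ be the average of the $x_t$. Each identifier occurs with only one value of $\xi$ and one value of $\xi'$. So every distribution in $F(\bar x)$ satisfies $\xi\xi'=b^\star$ and $I\le2n$ almost surely. It also satisfies $\mathbb E[Y_1-Y_0]=b^\star\theta$, and hence $\mathbb P(Y_1-Y_0=b^\star)\ge\theta$. Therefore
$$
V_\star(\bar x)\le1-\theta(2n)^{-1/3}.
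$$

After averaging over the $\xi_t$, either of the last two views returns a known identifier and a fresh fair sign, whatever $b^\star$ is. Either of the first two returns a bit with mean $(1\pm\theta)/2$. The relative entropy between the learner's histories under the two values of $b^\star$ is thus at most
$$
n\theta\log\frac{1+\theta}{1-\theta}\le3n\theta^2=0.03 .
$$
By Pinsker's inequality, each guess is correct with probability at most $0.6$. The expected loss in each round is therefore at least $1-0.6\,\theta n^{-1/3}$. On average over the signs, the realized regret is at least
$$
n\theta n^{-1/3}(2^{-1/3}-0.6)\ge n^{1/6}/60 .
$$
Some choice of signs attains this bound.

**The stationary gap.** Fix $x$. Let $\theta=\mathbb E_x[Y_1-Y_0]$, and let $b^\star$ be its sign, chosen arbitrarily if $\theta=0$. Define
$$
g=\inf_{y\in F(x)}\mathbb E_y\big[I^{-1/3}\mathbf 1\{Y_1-Y_0=\xi\xi'=b^\star\}\big].
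$$

Take $y\in F(x)$ and let $q=\mathbb P_y(Y_1-Y_0=-b^\star)$, so that $\mathbb P_y(Y_1-Y_0=b^\star)=|\theta|+q$. Overwrite $Y_1$ by $Y_0$ on the first event and on a part of the second of probability $q$. This stays in the fiber. It removes all gain from the guess $-b^\star$ and does not increase the gain from $b^\star$. Consequently
$$
V(\pi,x)-V_\star(x)=g\cdot\pi(b\ne b^\star). \tag{6}
$$

Now give $(I,\xi)$ and $(I,\xi')$ their laws under $x$, with $\xi$ and $\xi'$ conditionally independent given $I$. Let $\beta$ be the probability that $\xi\xi'\ne b^\star$ under this coupling.

Let $A$ be any event of probability $|\theta|$, possibly using auxiliary randomness. We obtain a member of $F(x)$ by setting $Y_1-Y_0=b^\star$ on $A$ and $Y_1=Y_0$ off $A$, with the pair $(1,1)$ having probability $\min\{\mathbb E_xY_1,\mathbb E_xY_0\}$. Placing $A$ inside $\{\xi\xi'\ne b^\star\}$ or inside $\{I>N\}$ gives
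$$
\beta\ge|\theta|\ \Longrightarrow\ g=0,\qquad
\mathbb P_x(I>N)\ge|\theta|\ \Longrightarrow\ g\le|\theta|N^{-1/3}. \tag{7}
$$

**A matching test.** Draw $m$ samples of $(I,\xi)$ and $m$ samples of $(I,\xi')$. Each member of the second sample whose identifier appears in the first casts the vote $\xi\xi'$, using the first such appearance. The test returns the majority vote. We claim that if $N\ge m$ and $\mathbb P_x(I\le N)\ge1/2$, then
$$
\mathbb P(\text{the test does not return }b^\star)\le e^{-m/64}+e^{-m^2/(512N)}+256\beta N/m. \tag{8}
$$

Call an identifier heavy if its probability is at least $1/(4N)$. The heavy identifiers have total mass at least $1/4$. While the identifiers seen in the first sample have total mass below $1/8$, each draw finds a new heavy one with probability at least $1/8$. By a Chernoff bound, the first sample covers mass at least
$$
\min\{1/8,\ m/(64N)\}=m/(64N),
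$$
except with probability $e^{-m/64}$.

Given this event, a second Chernoff bound yields at least $m^2/(128N)$ votes, except with probability $e^{-m^2/(512N)}$.

Given all identifiers, the two signs in a vote follow the conditionally independent coupling. So the expected number of wrong votes is at most $m\beta$. By Markov's inequality, it reaches $m^2/(256N)$ with probability at most $256\beta N/m$. This proves (8).

**The stationary learner.** Let $\Lambda=\lceil8\log n\rceil$, and cycle through the four views. In a given round, let $m$ be the largest integer such that each view has already been sampled at least $\Lambda m$ times. Guess arbitrarily while $m<2^{24}$.

Afterwards, let $\hat\theta$ be the difference of the empirical means of $\Lambda m$ samples of $Y_1$ and $\Lambda m$ samples of $Y_0$. If $|\hat\theta|>m^{-1/2}$, guess its sign. Otherwise, guess the majority of $\Lambda$ matching tests of size $m$, run on disjoint samples.

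By Hoeffding's inequality, $|\hat\theta-\theta|\le m^{-1/2}$ except with probability $2e^{-\Lambda}$. On this event the first rule is correct whenever it is used, and it is used whenever $|\theta|>2m^{-1/2}$.

Suppose then that $|\theta|\le2m^{-1/2}$, and put $N=m^{3/2}/4096\ge m$. There are three cases.

- If $\beta\ge|\theta|$, then $g=0$ by (7).
- If $\mathbb P_x(I>N)\ge1/2$, then $g\le32/m$ by (7).
- Otherwise, (8) is at most $e^{-m/64}+e^{-8\sqrt m}+1/8\le1/4$. The majority of the tests is then wrong with probability at most $e^{-\Lambda/8}\le1/n$.

By (6), the expected regret in the round is at most $32/m+3/n$. Each value of $m$ lasts at most $4\Lambda$ rounds. The total is at most
$$
4\Lambda\big(2^{24}+32(1+\log n)\big)+3\le C\log^2n. \qquad ∎
$$

### A.2 Proof of Theorem 5.2

Fix $\varepsilon>R_s^{\rm st}/s$ and a learner $\mathcal A$ whose realized stationary regret over $s$ rounds is at most $\varepsilon s$. Let $\phi(x)\in\Delta_k$ be its vector of expected action frequencies against $x$. Then $L(\phi(x),x)\le V_\star(x)+\varepsilon$. Both $\phi$ and $V_\star$ are constant on fibers, so
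$$
V(\phi(x),x)\le V_\star(x)+\varepsilon\qquad\text{for all }x\in\mathcal X. \tag{9}
$$

**Step 1: simulation.** Fix $y_1,\dots,y_r$ and draw an ideal table. For $w\in\Delta_r$, write $y_w=\sum_jw_jy_j$.

For each $l\in[M]$, run $\mathcal A$ as follows. When it plays $a$ at step $t$, draw a fresh index $J\sim w$ and give it the signal $\sigma_{J,a,l,t}$. Let $\hat\phi_l(w)$ be the expected vector of action frequencies given the table, and let $\hat\phi(w)$ be the average over $l$.

The vectors $\hat\phi_l(w)$ are independent and have mean $\phi(y_w)$. If $w$ is supported on $[i]$, then $\hat\phi(w)$ is a function of $H_i$. Coupling the $s$ indices shows that both $\hat\phi(w)$ and $\phi(y_w)$ are $s$-Lipschitz in $w$ for total variation distance.

Let $\mathcal W$ be the set of $w\in\Delta_r$ with at most $k$ nonzero entries, and define
$$
\zeta=\sup_{w\in\mathcal W}d\big(\hat\phi(w),\phi(y_w)\big).
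$$
Each $w\in\mathcal W$ is within total variation distance $k/(2\Gamma)\le\eta/(2s)$ of a member of $\mathcal W$ whose entries are multiples of $1/\Gamma$. There are at most $(r(\Gamma+1))^k$ such members. For each of them, the distance in the definition of $\zeta$ is a maximum of $2^k$ centered averages of $M$ independent $[0,1]$-valued variables. Hoeffding's maximal inequality gives
$$
\mathbb E\zeta\le\eta+\sqrt{\frac{k\log(2r(\Gamma+1))}{2M}}\le2\eta. \tag{10}
$$

**Step 2: splitting the benchmark among blocks.** The function $w\mapsto V_\star(y_w)$ is concave on $\Delta_r$, and the uniform vector is in the relative interior. So there are numbers $\lambda_1,\dots,\lambda_r$ with $V_\star(y_w)\le\sum_jw_j\lambda_j$ for all $w$, with equality at the uniform vector. Put
$$
f_j(\pi)=V(\pi,y_j)-\lambda_j .
$$
These functions are convex and $1$-Lipschitz. The risk (5) equals $\mathbb E\frac1r\sum_jf_j(\psi_j(H_{j-1}))$. By concavity of $V(\pi,\cdot)$ and (9), every $w\in\mathcal W$ satisfies
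$$
\sum_jw_jf_j(\hat\phi(w))\le V(\hat\phi(w),y_w)-V_\star(y_w)\le\varepsilon+\zeta. \tag{11}
$$

**Step 3: one action for all completed blocks.** Now draw $(y_1,\dots,y_r)$ from a finitely supported prior. The sequence and the table then take finitely many values.

Fix $i\in[r]$ and a value of $H_i$ that has positive probability. For $j\le i$, define the compact convex set
$$
K_j=\big\{\pi\in\Delta_k:\ \mathbb E[f_j(\pi)\mid H_i]\le\varepsilon+\mathbb E[\zeta\mid H_i]\big\}.
$$
Let $T\subseteq[i]$ be nonempty with $|T|\le k$. For $w$ supported on $T$, the action $\hat\phi(w)$ is determined by $H_i$. The minimax theorem and (11) give
$$
\min_\pi\max_{j\in T}\mathbb E[f_j(\pi)\mid H_i]
=\max_{w\in\Delta_T}\min_\pi\sum_{j\in T}w_j\,\mathbb E[f_j(\pi)\mid H_i]
\le\varepsilon+\mathbb E[\zeta\mid H_i].
$$
Thus any $k$ of the sets $K_1,\dots,K_i$ intersect. Since $\Delta_k$ has dimension $k-1$, Helly's theorem provides a point $u_i=u_i(H_i)$ in all of them. Fix $u_0$ arbitrarily.

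Let $\tau$ be a stopping time for $(H_i)$ with $j\le\tau\le r$. Summing the defining inequalities of the sets $K_j$ over the events $\{\tau=i\}$, and using (10), gives
$$
\mathbb Ef_j(u_\tau)\le\varepsilon+2\eta. \tag{12}
$$

**Step 4: acting before the block is seen.** By the definition of $r$, one of the following two cases applies.

Suppose $r\ge k^{13/\eta}$. In block $j$, play $u_j^-$ from Lemma A.1, which depends only on $H_{j-1}$. The action $u_j^+$ is a combination of $u_j,\dots,u_r$ with deterministic weights. By convexity and (12), $\mathbb Ef_j(u_j^+)\le\varepsilon+2\eta$. The Lipschitz property and Lemma A.1 bound the Bayes risk by
$$
\varepsilon+2\eta+13\log k/\log r\le\varepsilon+3\eta .
$$

Suppose instead that $r\ge(3/\eta)^{k+1}$. A volume bound gives a partition of $\Delta_k$ into at most $(3/\eta)^k$ cells of $d$-diameter at most $\eta$. In block $j$, play $u_{j-1}$.

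Let $\tau_j$ be the first $i\ge j$ for which $u_i$ lies in the cell of $u_{j-1}$. If there is none, call $j$ exceptional and set $\tau_j=r$. Each cell accounts for at most one exceptional index, and
$$
f_j(u_{j-1})\le f_j(u_{\tau_j})+\eta+\mathbf 1\{j\text{ is exceptional}\}.
$$
By (12), the Bayes risk is at most $\varepsilon+3\eta+(3/\eta)^k/r\le\varepsilon+4\eta$.

**Step 5: removing the prior.** The set of block policies is a product of simplices, so it is convex and compact. For a fixed sequence $y_1,\dots,y_r$, the risk is a continuous convex function of finitely many coordinates of the policy.

By Step 4 and the minimax theorem, every finite set of sequences admits one policy with risk at most $\varepsilon+4\eta$ on all of them. This holds for every $\varepsilon>R_s^{\rm st}/s$. By the finite intersection property, one policy has risk at most $R_s^{\rm st}/s+4\eta$ on every sequence. This is the policy required by Algorithm 1.

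**Step 6: the actual game.** A signal obtained by playing $a$ at a uniform position of block $j$ has law $S(a,y_j)$. The recorded table can therefore be coupled to equal an ideal table unless some position is drawn twice. That event has probability at most $rQ^2/(2m)$.

By concavity, the sum of $V(\pi,x_t)$ over block $j$ is at most $mV(\pi,y_j)$. Concavity and nonnegativity of $V_\star$ also give
$$
nV_\star\Big(\frac1n\sum_tx_t\Big)\ge rm\,V_\star\Big(\frac1r\sum_jy_j\Big).
$$
There are $rQ$ sampling rounds and fewer than $r$ leftover rounds. Hence the regret is at most
$$
n\Big(\frac{R_s^{\rm st}}s+4\eta\Big)+r(Q+1)+n\,\frac{rQ^2}{2m}.
$$

If $n\ge2r^2Q^2/\eta$, then $m\ge rQ^2/\eta$, and each of the last two terms is at most $\eta n/2$. Finally, $r\ge\max\{k,1/\eta\}$, so $Q\le Ck^2s\eta^{-2}\log(rs)$. This proves (3). ∎

### A.3 Proof of Theorem 5.3

Fix gains $\delta_N\in(0,1]$. A scenario is a triple $\omega=(N,b,\chi)$ with $b\in\{1,2\}$ and $\chi\in\{\pm1\}^N$. It has one outcome for each $i\in[N]$.

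This outcome emits $(i,\xi_1,\xi_2)$, where $\xi_b=\chi_i$ and the other sign is a fresh fair sign. Its loss for action $a\in\{1,2\}$ is $1-\delta_N\mathbf 1\{a=b\}$. Apply Lemma A.2 with $\kappa_\omega=1/(4N)$.

**Stationary upper bound.** The learner waits until one identifier has appeared with two different values of some coordinate $a$. This shows that $b\ne a$, and the learner incurs no regret afterwards.

Consider a batch of $m=\lceil2\sqrt N\rceil\le3\sqrt N$ rounds. The probability that no identifier repeats is largest for the uniform distribution on $[N]$, by Maclaurin's inequality. It is therefore at most $e^{-m(m-1)/(2N)}\le1/e$.

Given a repeat, the fair coordinate disagrees with probability at least $1/2$. So each batch reveals $b$ with probability at least $0.3$, and the expected wait is at most $10\sqrt N$. The regret over $n$ rounds is at most
$$
\delta_N\min\{n,10\sqrt N\}. \tag{13}
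$$

**Oblivious lower bound.** At horizon $N$, draw $b$ and $\chi$ uniformly and present the outcomes $1,\dots,N$ in order. Apart from the tags, the signals are independent of $b$. Each action therefore equals $b$ with probability at most $1/2+1/4$. The benchmark is $1-\delta_N$, so the realized regret is at least $\delta_NN/4$.

For Part 1, use a single value of $N$ and $\delta_N=1$. For Part 2, use all $N$ with $\delta_N=N^{-(1-p)/2}$. Then (13) is at most $\delta_Nn^p(10\sqrt N)^{1-p}\le10n^p$, while $\delta_nn/4=n^{(1+p)/2}/4$. ∎

### A.4 Proof of Theorem 5.4

**Part 1.** Put $\eta=200\log k/\log n$. The claim is trivial if $\eta>1$, and it holds for bounded $n$ after increasing $C$.

Otherwise $k\le n^{1/200}$, $r\le2n^{13/200}$ and $1/\eta\le\log n$. The horizon required in (3) is then at most $Cn^{30/200+2/3}\log^7n$, which is below $n$ for large $n$. Apply Theorem 5.2.

**Part 2: the game.** Put
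$$
B=\lfloor k^{1/4}\rfloor,\qquad D=\lceil\log n/\log B\rceil,\qquad A=4BD .
$$
For large $n$ we have $D\le\log n\le k^{1/3}$, and hence $DA\le4k^{11/12}\le k$. Identify $[D]\times[A]$ with a subset of the actions. Since $k\le n$, we also have $D\le C\log n/\log k$.

Take an ordered $B$-ary tree of depth $D$, and number its first $n$ leaves from left to right. Let $v_l(t)$ be the ancestor of leaf $t$ at depth $l$, so that $v_D(t)=t$.

A scenario $\chi$ assigns a symbol in $[A]$ to every node other than the root. The *action of a node* $v$ at depth $l$ is $(l,\chi(v))$. For each leaf $t\in[n]$, define two objects.

- The mixed action $u_t$ is uniform on the actions of $v_1(t),\dots,v_D(t)$.
- The set $G_t$ consists of the action of leaf $t$ and the actions of all later siblings of $v_1(t),\dots,v_D(t)$.

If $i>t$, then at the first depth $l$ where the two paths differ, $v_l(i)$ is a later sibling of $v_l(t)$. If $i=t$, the action of the leaf itself lies in $G_t$. Thus
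$$
u_i(G_t)\ge1/D\qquad\text{whenever }i\ge t. \tag{14}
$$

Scenario $\chi$ has two outcomes for each $t\in[n]$, and both emit $(t,u_t)$. The *selective* outcome has loss $1-\mathbf 1\{a\in G_t\}$. The *flat* outcome has loss $1-1/D$ for every action. Apply Lemma A.2 with $\kappa_\chi=1/(4nD)$.

For $x$ supported on one scenario, the fiber fixes the law of $t$ and leaves the choice between the two outcomes free. Hence
$$
V(\pi,x)=1-\mathbb E_{t\sim x}\min\{1/D,\ \pi(G_t)\}.
$$
By (14), the action $u_n$ attains $V_\star(x)=1-1/D$.

**Part 2: stationary upper bound.** Play arbitrarily in the first round. Afterwards, play $u_i$ for the largest index $i$ observed so far.

By (14), the regret of $u_i$ in one round is at most $\mathbb P_{t\sim x}(t>i)$. In round $j$, the expectation of this quantity is the probability that the last of $j$ independent draws strictly exceeds all the others. This is at most $1/j$. Summing gives $R_T^{\rm st}\le1+\log T$ for every horizon $T$.

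**Part 2: oblivious lower bound.** Draw all symbols independently and uniformly, and present the selective outcomes for $t=1,\dots,n$ in order.

None of the nodes that define $G_t$ lies on the path to an earlier leaf. Their symbols are therefore independent of $u_1,\dots,u_{t-1}$. At most $B$ of these nodes lie at any one depth. So an action chosen from the earlier untagged signals belongs to $G_t$ with probability at most $B/A$. Allowing for tags,
$$
\mathbb P(a_t\in G_t)\le\frac BA+n\kappa_\chi=\frac1{2D}.
$$
The learner's expected loss per round is at least $1-1/(2D)$, while the benchmark is $1-1/D$. For some scenario, the realized regret is therefore at least
$$
\frac n{2D}\ge c\,\frac{n\log k}{\log n}. \qquad ∎
$$
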